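\documentclass{article}
\usepackage{a4wide,amsmath,amsthm,amssymb,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\tr}{\mathrm{tr}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\title{The Price of Covariate Tails in Regression with Corrupted Responses:\\ Statistical Query, Planted Clique and Minimax Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $s$-sparse linear regression with clean, well-conditioned covariates, independent noise, and a fraction $\eps$ of adversarial responses. A bound of Sasai and Fujisawa assumes $L$-subGaussian covariates and carries a factor $L^5$. We ask how far the assumption and the factor can be improved. With enough samples and below the breakdown point, the minimax cost of the outliers is of order $L\sqrt{\log L}\,\eps$, and it stays linear in $\eps$ when linear forms in the covariates have only $q>2$ moments. Computationally, tails are more expensive. From quadratic Gauss sums we construct a design with bounded coordinates, identity covariance and kurtosis at most $3$. With Laplace noise and for an explicit family of pairs $(s,\eps)$, statistical query algorithms with polynomially many queries have error at least of order $\eps^{3/4}$ at sample sizes up to $s^{3/2-\eta}$, even though they know the design distribution. They still lose a power of $1/\eps$ at every polynomial sample size. For unknown designs, the planted clique conjecture implies that the best polynomial-time costs are $L\eps\sqrt{\log(1/\eps)}$ and $L\eps^{1-1/q}$, in a high-dimensional regime that includes $s\ge\sqrt n$ with fixed $L$ and polynomially small $\eps$. Penalized Huber regression attains both, the second under a Bernstein condition on single coordinates.
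\end{abstract}

\section{Introduction}
Penalized Huber regression is a standard tool for sparse regression with unreliable responses. Consider the model
\begin{align}\label{model}
y_i=x_i^\top\beta^*+\mu^*+\sqrt n\,\theta_i+\xi_i,\qquad i=1,\dots,n,
\end{align}
where $\beta^*\in\mathbb R^d$ has at most $s$ nonzero entries, and the noise $\xi_i$ is independent of $x_i$ with $\E|\xi_i|\le1$. An adversary who sees everything chooses $\theta$ with at most $o$ nonzero entries. Put
\[
\eps=\frac on,\qquad R=\sqrt{\frac{s\log(ed/s)}{n}}.
\]
For well-conditioned $L$-subGaussian covariates and constant confidence, the analysis of Sasai and Fujisawa \cite[Section 2 and Remark 4.2]{SF} gives
\begin{align}\label{sf}
\|\hat\beta-\beta^*\|_2\lesssim L^5\left(R+\eps\sqrt{\log(1/\eps)}\right).
\end{align}
They go on to remove the need to know the noise scale. The tails of the noise play no role in \eqref{sf}. The tails of the covariates enter through the assumption, the factor $L^5$, and the tuning parameters \cite[Remark 4.3]{SF}.

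Since the covariates are uncorrupted, one might hope to neutralize their tails too, especially when their distribution is known. We show that this is possible statistically, and we prove computational lower bounds against it. The table gives the order of the outlier term under the conditions of Section \ref{sec:R}. The other term is $R$, with no factor of $L$.
\begin{center}
\begin{tabular}{l|c|c}
covariates & all estimators & polynomial time (planted clique)\\ \hline
$L$-subGaussian & $L\sqrt{\log L}\;\eps$ & $L\eps\sqrt{\log(1/\eps)}$\\
$q$-th moments at most $L^q$ & $L^{q/(q-2)}\eps$ & $L\eps^{1-1/q}$
\end{tabular}
\end{center}
Our main construction shows that, for statistical query algorithms, the gap between $\eps$ and $\eps^{3/4}$ already occurs on one explicit, known design.

Section \ref{sec:RW} reviews earlier work and explains the ideas. Section \ref{sec:R} states the results. Sections \ref{sec:K} and \ref{sec:PC} describe the two constructions, and the appendix contains the proofs.

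\section{Related Work and Our Approach}\label{sec:RW}
Penalized Huber regression with response outliers is analyzed for subGaussian designs in \cite{DT,Tho,MNW,SF}. The lower bounds of \cite{MNW} concern the tails of the noise. In low dimension, the upper bound $\eps^{1-1/q}$ is known \cite{PJL}. Regression depth attains the order $\eps$ under Gaussian noise \cite{Gao}, and our inefficient estimator is a clipped relative of it. The quantity $L\sqrt{\log L}$ appears in the concentration bounds of \cite{JLPY}.

The closest lower bound with clean covariates is that of Diakonikolas, Gao, Kane, Pensia and Xie \cite{DGKPX}. For Gaussian design and randomly placed outliers, they show that statistical query algorithms cannot beat the order $\eps$, which exceeds their minimax rate by a logarithmic factor. The gap in \cite{DGKLP} concerns sample size under oblivious outliers. Polynomial gaps in $\eps$ are known when covariates may also be corrupted \cite{DKoS,BB,ABCS}. We know of no earlier one for clean covariates of known distribution and bounded kurtosis.

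The usual hard instances hide a direction in a Gaussian background and match moments \cite{DKS}. If that direction is the only heavy-tailed one, the covariate distribution reveals it. We therefore need a single design with superpolynomially many heavy directions, and proceed as follows.
\begin{enumerate}
\item Let $x$ be the table of values of a random quadratic phase on $\F_p^m$, with matrix $Q$.
\item Let $\beta^*$ be proportional to another quadratic phase, with hidden matrix $A$. Then $x^\top\beta^*$ is the real part of a Gauss sum. When $Q-A$ is singular, this sum is usually zero and occasionally large.
\item Corrupt these rare large values so as to cancel the signal carried by all other observations.
\end{enumerate}
Two comments concern the origin of the ingredients.
\begin{itemize}
\item \textbf{Algebra.} Quadratic phases are familiar in compressed sensing \cite{CHJ}. Our hidden matrices form a Delsarte--Goethals code \cite{DG,Sch}. The use of frequencies with bounded fourth moments and unbounded higher moments echoes Rudin's $\Lambda(4)$ sets \cite{Rud} and Rosenthal's uncomplemented subspaces \cite{Ros}. We pass from correlations to queries as in \cite{FGRVX}.
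\item \textbf{Reduction.} For unknown designs we use Gaussianization \cite{MW} and the rotation technique of Brennan and Bresler \cite{BB}. They obtain essentially the same sample-size threshold in a model that allows corrupted covariates, from a variant of planted clique with side information. Our Poisson rotation works from ordinary planted clique and keeps the covariate law inside the prescribed tail class.
\end{itemize}

\section{Method and Result}\label{sec:R}
\subsection{Method}
The constants $c,C,L_0$ and those hidden in $\lesssim$ and $\asymp$ are numerical, except that they may depend on $q$. We always take $L\ge L_0$ and $o\ge1$.

\begin{assumption}\label{a:cov}
The $x_i$ are i.i.d.\ and centered, with covariance $I\preceq\Sigma\preceq2I$. One of the following holds for all unit vectors $v$, and determines $K$ and $T$:
\begin{align*}
\mathrm{(G)}\quad&\E\exp\{(v^\top x)^2/L^2\}\le2, &K&=L\sqrt{\log L}, &T&=L\sqrt{\log(e/\eps)};\\
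\mathrm{(M)}\quad&\E|v^\top x|^q\le L^q\text{ for a fixed }q>2, &K&=L^{q/(q-2)}, &T&=L\eps^{-1/q}.
\end{align*}
In case (M), each single coordinate $x^{(j)}$ also satisfies
\begin{align}\label{bern}
\E|x^{(j)}|^r\le4\,r!\,(2K)^{r-2},\qquad r=2,3,\dots
\end{align}
The $\xi_i$ are i.i.d.\ and independent of the covariates, with $\E|\xi_i|\le1$.
\end{assumption}
Condition \eqref{bern} is automatic in case (G). It also holds for coordinates of numerical $\psi_2$-norm, because $K\ge L_0$.

\begin{definition}
Fix (G) or (M). We write $\err(\hat\beta)$ for the infimum of all $\rho$ such that $\PP(\|\hat\beta-\beta^*\|_2\le\rho)\ge0.9$ in every instance of \eqref{model} satisfying Assumption \ref{a:cov}.
\end{definition}

\begin{definition}
A statistical query (SQ) algorithm of sample size $n$ accesses a law $P$ of $(x,y)$ by adaptively submitting square-integrable functions $\varphi$. It receives $\E_P\varphi$ up to an adversarial error of at most $\sqrt{\mathrm{Var}_P(\varphi)/n}$. Its computation is unrestricted.
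\end{definition}
This oracle is at least as accurate as the oracle $\mathrm{VSTAT}(n)$ of \cite{FGRVX}.

\begin{assumption}[Planted clique; see \cite{BR}]\label{a:pc}
Fix $a<1/2$ and clique sizes at most $N^a$. For every randomized polynomial-time test between $G(N,1/2)$ and $G(N,1/2)$ with a uniformly placed clique, the lower limit of the sum of the two error probabilities is at least $1/2$.
\end{assumption}
We use the customary model of real arithmetic with sampling from explicit one-dimensional laws.

For the upper bounds, let $h$ be clipping to $[-6,6]$ and let $H(t)=\int_0^th$ be the Huber loss. Let $\phi$ be clipping to $[-\bar K,\bar K]$, where $\bar K$ is a large constant multiple of $K$. Let $V$ be the set of $2s$-sparse unit vectors.
\begin{algorithm}[H]
\caption{TWO-ESTIMATORS}\label{alg:E}
\begin{algorithmic}[1]
\STATE As in \cite{SF}, replace the data by $\lfloor n/2\rfloor$ differences of disjoint pairs, divided by $\sqrt2$. Write $P_n$ for the average over them.
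\STATE Let $\hat\beta^{\rm C}$ minimize $\mathcal D(\beta)=\sup_{v\in V}P_n[h(y-x^\top\beta)\phi(v^\top x)]$ over $s$-sparse $\beta$, to within $1/n$.
\STATE Let $\hat\beta^{\rm H}$ minimize $P_nH(y-x^\top\beta)+\lambda\|\beta\|_1$, where $\lambda=C_\lambda R/\sqrt s$ and $C_\lambda$ is a large constant.
\end{algorithmic}
\end{algorithm}

\subsection{Result}
For an integer $k\ge2$ and an odd prime $p$, define
\[
(\gamma_k,G)=\left(\tfrac14,\sqrt p\right)\text{ if }k=2,\qquad
(\gamma_k,G)=\left(\tfrac{2}{(k+1)(3k+2)},\,p\right)\text{ if }k\ge3.
\]

\begin{theorem}[Known design]\label{t:sq}
For every odd prime $p$ and even $m$, there is an explicit centered law on $\mathbb R^s$, $s=d=2p^m$, with identity covariance, coordinates bounded by $\sqrt2$, and $\E(v^\top x)^4\le3\|v\|_2^4$, that has the following property.

Fix integers $k\ge2$, $r\ge1$ and a number $\eta>0$. Suppose that $m\ge m_0(k,r,\eta)$, $\eps=G^{-1/\gamma_k}$ and $n\le s^{(k+1)/2-\eta}$. Consider \eqref{model} with this design, $\mu^*=0$ and standard Laplace noise. For every SQ algorithm of sample size $n$ with at most $s^r$ queries, there are a vector $\beta^*$, an adversary that changes each response independently with probability at most $\eps/100$, and valid oracle answers, such that
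\[
\PP\left(\|\hat\beta-\beta^*\|_2\ge c_k\,\eps^{1-\gamma_k}\right)\ge\tfrac12 .
\]
Here $c_k>0$ depends only on $k$.
\end{theorem}

\begin{theorem}[All estimators]\label{t:mm}
Under Assumption \ref{a:cov}, suppose that
\begin{align}\label{size}
n\ge CK^2\{s\log(ed/s)+o\}.
\end{align}
Then $\inf_{\hat\beta}\err(\hat\beta)\asymp\err(\hat\beta^{\rm C})\asymp R+K\eps$. If instead $\eps\ge C/K^2$, every estimator has $\err(\hat\beta)=\infty$.
\end{theorem}

\begin{theorem}[Polynomial time]\label{t:pc}
Consider either class in Assumption \ref{a:cov}.
\begin{enumerate}
\item[(i)] Under \eqref{size}, $\err(\hat\beta^{\rm H})\lesssim R+\eps T$.
\item[(ii)] Let Assumption \ref{a:pc} hold and fix $\eta\in(0,1]$. Let $d,s,o,L$ be polynomial-time computable functions of $n$ with $s\le n$, $n^3\le d\le\mathrm{poly}(n)$, and
\begin{align}\label{hard}
\eps T^2\le n^{-\eta}\min\{1,s/\sqrt n\}.
\end{align}
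Then no polynomial-time estimator satisfies $\err(\hat\beta)\le c_\eta(R+\eps T)$ for all large $n$. Here $c_\eta>0$ depends only on $\eta$ and $q$.
\end{enumerate}
\end{theorem}

\begin{remark}
The adversary in Theorem \ref{t:sq} changes at most $\eps n$ responses with probability at least $0.99$. Take $k=2$ and $n=\lfloor s^{1.4}\rfloor$, with $m$ and $p$ large. The design is in class (M) with $q=4$, and $R\le\eps$. Hence $\hat\beta^{\rm C}$ has error $O(\eps)$, Huber regression has error $O(\eps^{3/4})$, and SQ algorithms with $s^r$ queries cannot improve the latter order. Larger $k$ gives a polynomial gap at every polynomial sample size.
\end{remark}

\begin{remark}
Theorem \ref{t:pc}(i) replaces $L^5$ in \eqref{sf} by $1$ on the first term and by $L$ on the second, with tuning free of $L$ and $o$. Part (ii) shows that this is optimal in its regime. For example, let $q=4$, $s\asymp\sqrt n$, $o\asymp n^{0.9}$, $d=n^3$, and fix $L$. The minimax rate is $n^{-0.1}$, while the polynomial-time rate is $n^{-0.075}$ under Assumption \ref{a:pc}.
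\end{remark}

\begin{remark}
We do not claim that $\gamma_k$ is optimal for $k\ge3$. We do not know whether some design forces $\eps^{3/4}$ at all polynomial sample sizes. Our upper bounds use a known noise scale, known $s$ and constant confidence, so they do not replace the adaptive guarantees of \cite{SF}.
\end{remark}

\section{Construction of the Known Design}\label{sec:K}
Let $\omega=e^{2\pi\mathrm i/p}$. Let $\mathcal S$ be the space of symmetric $m\times m$ matrices over $\F_p$, and put $\kappa(M)=\dim\ker M$. Identify $\mathbb R^s$ with $\mathbb C^{\F_p^m}$, with inner product $\langle v,w\rangle=\mathrm{Re}\sum_u\bar v_uw_u$. Draw $Q\in\mathcal S$, $\ell\in\F_p^m$ and $\vartheta\in[0,2\pi)$ independently and uniformly. For $A\in\mathcal S$, set
\[
x=\left(\sqrt2\,e^{\mathrm i\vartheta}\omega^{u^\top Qu+\ell^\top u}\right)_u,\qquad
v_A=p^{-m/2}\left(\omega^{u^\top Au}\right)_u,\qquad z_A=\langle v_A,x\rangle .
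\]
Since $p$ is odd, $x$ determines $Q$.

\begin{proposition}\label{p:design}
Given $Q$, the vector $x$ is centered with identity covariance. Unconditionally, $\E\langle v,x\rangle^4\le3\|v\|_2^4$. Moreover, with $\kappa=\kappa(Q-A)$,
\[
|z_A|\le\sqrt2\,p^{\kappa/2},\qquad \E[|z_A|\mid Q]\le\sqrt2\,p^{-\kappa/2},\qquad
|\langle v_A,v_B\rangle|\le p^{(\kappa(A-B)-m)/2}.
\]
\end{proposition}

The adversary will multiply the signal by a weight $g(Q-A)$. Call $g$ \emph{invariant} if $g(Y^\top QY)=g(Q)$ for all $Y\in GL_m(\F_p)$. For $W\in\mathcal S$, write $\hat g(W)=\E[g(Q)\omega^{\tr(WQ)}]$.

\begin{proposition}\label{p:weight}
Let $m\ge2k+2$ be even and $\eps=G^{-1/\gamma_k}$. There is an invariant $g:\mathcal S\to\mathbb R$ such that
\begin{align}\label{weight}
\E\left[p^{-\kappa(Q)/2}|1-g(Q)|\right]\le\frac{C_k}{G},\qquad
\max_Qp^{\kappa(Q)/2}|g(Q)|\le\frac{C_k}{\eps G},\qquad
\sum_{\mathrm{rank}\,W<k}|\hat g(W)|^2\le2p^{-km/2}.
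\end{align}
\end{proposition}

\begin{proposition}\label{p:corr}
For each integer $1\le t<m/2$, there is $\mathcal A\subset\mathcal S$ of size $p^{m(t+1)}$ such that all distinct $A,B\in\mathcal A$ satisfy $\kappa(A-B)\le2t$ and
\[
\left|\E[z_Az_B\,g(Q-A)g(Q-B)]\right|\le C(1+\E g^2)\,p^{-(k+1)m/2+k^2+3t^2}.
\]
\end{proposition}

\section{Reduction from Planted Clique}\label{sec:PC}
In the setting of Theorem \ref{t:pc}(ii), put
\[
\nu=\max\{s,\lceil\sqrt n\rceil\},\quad N=\lceil\nu^2n^{\eta/2}\rceil,\quad d_0=\left\lfloor\frac{Ns}{2\nu}\right\rfloor,\quad
J=\left\lceil\frac2\eta\right\rceil,\quad T_0=\frac T{4J},\quad b=\frac{\eps T_0}{300},\quad\tau=\frac1{\log n}.
\]
Let $f_0$ be the standard normal density. Let $f_1$ be the $N(\tau,1)$ density conditioned on the set where it is at most $\frac32f_0$. This set has $N(\tau,1)$-probability at least $1-e^{-c\log^2n}$, so $f_1\le2f_0$ for large $n$.

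\begin{algorithm}[H]
\caption{CLIQUE-TO-REGRESSION}\label{alg:R}
\begin{algorithmic}[1]
\STATE Given a graph on $2N$ vertices, take the adjacency block between the first $N$ vertices and the next $d_0$.
\STATE Replace each $1$ by a draw from $f_1$ and each $0$ by a draw from $2f_0-f_1$. Append standard normal columns to obtain $X\in\mathbb R^{N\times d}$.
\STATE For $i\le n$ and $j\le N$, draw $y_i\sim N(0,1)$, and then independent $P_{ij}\sim\mathrm{Poisson}(\lambda_i)$ with $\lambda_i=\eps|y_i|/(300\nu)$.
\STATE Put $D_{ij}=T_0\,\sgn(y_i)(\lambda_i-P_{ij})$ and $B=D/(\tau\sqrt{s/2})$. Reset $B=0$ if $\|B\|_{\rm op}>1$.
\STATE Return $y$ and the rows of $BX+(I-BB^\top)^{1/2}Z$, where $Z$ has fresh standard normal entries.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{p:red}
Assume \eqref{hard} and $\eps T\ge\sqrt{s/n}$, and let $n$ be large. Without a clique, the output is an instance of \eqref{model} with $\beta^*=0$. With a clique of size $2\nu$, it is within total variation $0.02$ of a mixture of instances with $\|\beta^*\|_2\ge b/6$. All these instances satisfy Assumption \ref{a:cov} and have Gaussian noise.
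\end{proposition}

\begin{thebibliography}{99}
\bibitem{ABCS} D. Adil, J. B{\l}asiok, H. Chen and D. Narayanan Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042, 2026.
\bibitem{BLT} P. Bellec, G. Lecu\'e and A. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.} 46, 2018.
\bibitem{BR} Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}, 2013.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BB} M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}, 2020.
\bibitem{CHJ} R. Calderbank, S. Howard and S. Jafarpour. Construction of a large class of deterministic sensing matrices that satisfy a statistical isometry property. \emph{IEEE J. Sel. Top. Signal Process.} 4, 2010.
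\bibitem{DT} A. Dalalyan and P. Thompson. Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's $M$-estimator. \emph{NeurIPS}, 2019.
\bibitem{DG} P. Delsarte and J.-M. Goethals. Alternating bilinear forms over $GF(q)$. \emph{J. Combin. Theory Ser. A} 19, 1975.
\bibitem{DGKLP} I. Diakonikolas, C. Gao, D. Kane, J. Lafferty and A. Pensia. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665, 2025.
\bibitem{DGKPX} I. Diakonikolas, C. Gao, D. Kane, A. Pensia and D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228, 2026.
\bibitem{DKS} I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem{DKoS} I. Diakonikolas, W. Kong and A. Stewart. Efficient algorithms and lower bounds for robust linear regression. \emph{SODA}, 2019.
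\bibitem{FGRVX} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM} 64, 2017.
\bibitem{Gao} C. Gao. Robust regression via multivariate regression depth. \emph{Bernoulli} 26, 2020.
\bibitem{JLPY} H. Jeong, X. Li, Y. Plan and \"O. Y{\i}lmaz. Sub-Gaussian matrices on sets: optimal tail dependence and applications. \emph{Comm. Pure Appl. Math.} 75, 2022.
\bibitem{LN} R. Lidl and H. Niederreiter. \emph{Finite Fields}. Cambridge University Press, 1997.
\bibitem{MW} Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. \emph{Ann. Statist.} 43, 2015.
\bibitem{Mac} J. MacWilliams. Orthogonal matrices over finite fields. \emph{Amer. Math. Monthly} 76, 1969.
\bibitem{MNW} S. Minsker, M. Ndaoud and L. Wang. Robust and tuning-free sparse linear regression via square-root Slope. \emph{SIAM J. Math. Data Sci.} 6, 2024.
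\bibitem{PJL} A. Pensia, V. Jog and P.-L. Loh. Robust regression with covariate filtering: heavy tails and adversarial contamination. \emph{J. Amer. Statist. Assoc.}, 2024.
\bibitem{Ros} H. Rosenthal. Projections onto translation-invariant subspaces of $L^p(G)$. \emph{Mem. Amer. Math. Soc.} 63, 1966.
\bibitem{Rud} W. Rudin. Trigonometric series with gaps. \emph{J. Math. Mech.} 9, 1960.
\bibitem{SF} T. Sasai and H. Fujisawa. An easily tunable approach to robust and sparse high-dimensional linear regression. arXiv preprint, June 2025.
\bibitem{Sch} K.-U. Schmidt. Symmetric bilinear forms over finite fields with applications to coding theory. \emph{J. Algebraic Combin.} 42, 2015.
\bibitem{Tho} P. Thompson. Outlier-robust sparse/low-rank least-squares regression and robust matrix completion. arXiv:2012.06750, 2020.
\bibitem{Tro} J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. \emph{High Dimensional Probability VII}, 2016.
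\end{thebibliography}

\appendix
\begin{center}\textbf{Appendix}\end{center}

\section{Key Tools}
We use the following classical facts.

\medskip\noindent\textbf{(F1) Quadratic forms} \cite{LN,Mac}. Each $Q\in\mathcal S$ is congruent to a diagonal matrix, and each positive rank has two congruence classes. A class of corank $\kappa$ has probability $\asymp p^{-\kappa(\kappa+1)/2}$, with numerical constants. Equivalently, a class of rank $j$ has $\asymp p^{jm-j(j-1)/2}$ elements.

The Gauss sum $\Gamma(Q)=\sum_u\omega^{u^\top Qu}$ satisfies $\Gamma(aQ)=(\frac ap)^{\mathrm{rank}\,Q}\,\Gamma(Q)$ for $a\ne0$, where $(\frac ap)$ is the Legendre symbol. For even $m$, it equals $\pm p^{m/2+i}$ on the two classes $\mathcal O_{\pm,i}$ of corank $2i<m$. Also, $|\mathcal O_{+,0}|/|\mathcal O_{-,0}|=(p^{m/2}+1)/(p^{m/2}-1)$.

\medskip\noindent\textbf{(F2) Empirical processes} \cite[Chapters 11 and 12]{BLM}. Let $\Phi(\xi,\cdot)$ be $a$-Lipschitz and vanish at $0$. Put $S=\sup_{u\in U}|(P_n-\E)\Phi(\xi,u^\top x)|$ and $w=P_n[\sigma x]$, with independent random signs $\sigma_i$. Then $\E S\le4a\,\E\sup_{u\in U}|w^\top u|$. If the functions are bounded by $M$ and have variance at most $v^2$, then $S\le2\E S+C(v\sqrt{t/n}+Mt/n)$ with probability at least $1-e^{-t}$.

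\medskip\noindent\textbf{(F3) Random matrices} \cite{Tro}. If an $n\times N$ matrix $D$, $2\le n\le N$, has independent centered entries of variance at most $v^2$, then
\[
\E\|D\|_{\rm op}^2\lesssim Nv^2\log N+\E\max_{i,j}D_{ij}^2\cdot\log^2N.
\]

\noindent\textbf{(F4) Fano's bound} (see \cite{BLT}). With standard Gaussian covariates and noise and no outliers, every estimator has, for some $s$-sparse $\beta^*$, error above $c_FR$ with probability more than $0.1$.

\medskip\noindent\textbf{(F5) Coupling.} Suppose two laws of $(x,y)$ have the same $x$-marginal and total variation distance $\delta$. Maximal coupling given $x$ turns a sample from one into a sample from the other, changing each response independently with probability $\delta$. By Markov's inequality, more than $\eps n$ changes are needed with probability at most $\delta/\eps$. An adversary limited to $\eps n$ changes does nothing on that event.

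\section{Proofs of Theorems \ref{t:sq}, \ref{t:mm} and \ref{t:pc}}
\subsection{Proof of Theorem \ref{t:sq}}
The design is that of Section \ref{sec:K}, and Proposition \ref{p:design} gives its moments. Take $t=r+k$ in Proposition \ref{p:corr}.

\medskip\noindent\underline{Step 1: The corrupted laws}

Let $f(y)=e^{-|y|}/2$, and let $P_0$ be the law under which $y\sim f$ is independent of $x$. Put $b=2c_k\eps G=2c_k\eps^{1-\gamma_k}$, and define $P_A$ by
\[
\frac{dP_A}{dP_0}=1+\Delta_A,\qquad\Delta_A=b\,\sgn(y)\,z_A\,g(Q-A).
\]
For small $c_k$, Propositions \ref{p:design} and \ref{p:weight} give $|\Delta_A|\le1/2$. Since $\sgn(y)$ is centered, $P_A$ is a probability law with the correct $x$-marginal.

The derivative $f'(y)=-\sgn(y)f(y)$ has total variation $2$. Hence, for all real $a$,
\[
\int|f(y-a)-f(y)(1+a\,\sgn(y))|\,dy\le a^2.
\]
The total variation distance between $P_A$ and the clean model with $\beta^*=bv_A$ is therefore at most
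\[
\tfrac12b^2+\tfrac12b\,\E\big[|z_A||1-g(Q-A)|\big]\le\tfrac12b^2+C_kb/G\le\eps/100
\]
for small $c_k$. By (F5), the required adversary can produce $P_A$.

\medskip\noindent\underline{Step 2: One query}

Conditional isotropy gives $b^2\E g^2=\E_0\Delta_A^2\le1/4$. By Proposition \ref{p:corr}, distinct $A,B\in\mathcal A$ satisfy
\[
|\E_0\Delta_A\Delta_B|\le Cp^{-(k+1)m/2+k^2+3t^2}\le\frac1{4n}
\]
once $m\ge m_0(k,r,\eta)$, uniformly in $p\ge3$.

Normalize a nonconstant query so that $\E_0\varphi=0$ and $\E_0\varphi^2=1$. Since $dP_A/dP_0\ge1/2$, we have $\mathrm{Var}_A\varphi\ge1/2$. So the answer $0$ is valid for $P_A$ unless $|\E_0\varphi\Delta_A|>(2n)^{-1/2}$. If $M$ matrices $A$ are exceptional with the same sign, the Cauchy--Schwarz inequality gives
\[
\frac{M^2}{2n}\le\E_0\Big(\sum_A\Delta_A\Big)^2\le\frac M4+\frac{M^2}{4n},
\]
and thus $M\le n$. Each query has at most $2n$ exceptional matrices.

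\medskip\noindent\underline{Conclusion}

Fix the randomness of the algorithm and answer every query by its $P_0$-mean. The transcript is valid for all but $2ns^r$ matrices, and $2ns^r\le\frac14(s/2)^{t+1}=\frac14|\mathcal A|$ for large $m$. Also, $\|v_A-v_B\|_2^2\ge2-2p^{t-m/2}>1$, so the output is within $b/2$ of at most one $bv_A$. The error is therefore at least $b/2$ for at least half of $\mathcal A$. Averaging over the randomness of the algorithm gives the required $A$. \qed

\subsection{Proof of Theorem \ref{t:mm}}
After Step 1 of Algorithm \ref{alg:E}, there is no intercept and the outlier fraction is at most $3\eps$. The noise is symmetric with $\E|\xi|\le\sqrt2$, so $\PP(|\xi|<3)\ge1/2$. Consequently,
\begin{align}\label{curv}
\bar h(t):=\E h(\xi+t)\text{ is odd and nondecreasing, and }\bar h(t)\ge t/2\text{ on }[0,3].
\end{align}

\noindent\underline{Upper bound}

Let $\delta=C_1(R+K\eps)$ for a large constant $C_1$, and let $\rho=16\delta$. By \eqref{size}, $\rho\bar K\le3$ and $KR\le1$. For $t\in\{0,\rho\}$, the function $\Phi_t(\xi,z)=h(\xi+tz)\phi(z)$ is $9$-Lipschitz in $z$ and bounded by $6\min\{|z|,\bar K\}$.

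On a fixed support of size at most $2s$, we have $\E\sup_v|w^\top v|\lesssim\sqrt{s/n}$. Apply (F2) at level $2s\log(ed/s)+5$, and take a union bound over at most $\binom ds^2$ supports. With probability at least $0.9$, both empirical processes are $\lesssim R+KR^2\lesssim R$ uniformly on $V$. The outliers change each average by at most $36\bar K\eps$. The two errors together are at most $\delta$, so $\mathcal D(\beta^*)\le\delta$.

Let $\beta$ be $s$-sparse with $\|\beta-\beta^*\|_2\ge\rho$. Take $v=(\beta^*-\beta)/\|\beta^*-\beta\|_2$ and $z=v^\top x$. Since $\Phi_t$ is nondecreasing in $t$, \eqref{curv} and Lemma \ref{l:tail} give
\[
\mathcal D(\beta)\ge\E[\bar h(\rho z)\phi(z)]-\delta\ge\rho/4-\delta>\delta+1/n.
\]
Hence $\|\hat\beta^{\rm C}-\beta^*\|_2<\rho$.

\medskip\noindent\underline{Lower bound}

The term $R$ follows from (F4). Put $K'=K/2$ in case (G) and $K'=(L/2)^{q/(q-2)}$ in case (M). Let $x^{(1)}$ take each of the values $\pm K'$ with probability $1/(2K'^2)$, and be $0$ otherwise. Let the other coordinates be independent signs, and let $\xi\sim N(0,1)$.

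In case (G), $\E\exp\{4(x^{(1)})^2/L^2\}\le1+4/(L\log L)\le2$. In case (M), $\|x^{(1)}\|_{L^q}=L/2$. Assumption \ref{a:cov} follows from the triangle inequality.

The laws with $\beta^*=0$ and $\beta^*=te_1$ are within total variation $K'^{-2}\min\{1,tK'\}$. This is at most $\eps/2$ for $t=\eps K'/2$, and for every $t$ if $\eps\ge2/K'^2$. By (F5), the two data sets can then be made equal with probability at least $1/2$. This forces $\err(\hat\beta)\ge t/2$. \qed

\subsection{Proof of Theorem \ref{t:pc}}
\noindent\underline{Part (i)}

Put $\rho=C_\lambda(\lambda\sqrt s+\eps T)$ and $U=\{u:\|u\|_2\le\rho,\ \lambda\|u\|_1\le\rho^2\}$. If $\eps\le a/K^2$ with $a\le1$, then $K\eps T\lesssim\sqrt a$ in both classes. So \eqref{size} ensures $\rho\bar K\le3$. We bound from below the increase of the objective from $\beta^*$ to $\beta^*-u$, for $u\in U$.

By \eqref{curv} and Lemma \ref{l:tail}, $\E[H(\xi+u^\top x)-H(\xi)]\ge\|u\|_2^2/8$. Separating the $s$ largest entries of $w$ from the others gives
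\[
\E\sup_{u\in U}|w^\top u|\le\E\|w\|_{(s)}\left(\rho+\frac{\rho^2}{\lambda\sqrt s}\right)\lesssim\frac{\rho^2}{C_\lambda}.
\]
By (F2) and Markov's inequality, with probability at least $0.9$ the empirical processes of
\[
H(\xi+u^\top x)-H(\xi)\qquad\text{and}\qquad(|u^\top x|-\sqrt2\rho T)_+
\]
are both $\lesssim\rho^2/C_\lambda$ on $U$. On this event, Lemma \ref{l:tail} shows that the outliers change the increase by at most
\[
12\left\{3\sqrt2\,\eps\rho T+P_n(|u^\top x|-\sqrt2\rho T)_+\right\}\lesssim\rho^2/C_\lambda.
\]
The penalty increases by at least $\lambda\|u\|_1-2\lambda\sqrt s\rho$. The total increase is thus at least
\[
\|u\|_2^2/8+\lambda\|u\|_1-C\rho^2/C_\lambda.
\]
For large $C_\lambda$ this is positive on the boundary of $U$. By convexity, $\beta^*-\hat\beta^{\rm H}\in U$.

\medskip\noindent\underline{Part (ii)}

Suppose such an estimator exists with $c_\eta\le c_F/2$. Then (F4) forces $\eps T\ge R\ge\sqrt{s/n}$. Hence $\err(\hat\beta)\le2c_\eta\eps T<b/12$ for small $c_\eta$, with $b$ as in Section \ref{sec:PC}. Run Algorithm \ref{alg:R} and declare a clique if $\|\hat\beta\|_2\ge b/12$. By Proposition \ref{p:red}, the two error probabilities sum to at most $0.22$. Since $\nu\le n$, we have $N\ge\nu^{2+\eta/2}$, and this contradicts Assumption \ref{a:pc}. \qed

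\section{Proofs of Propositions in Sections \ref{sec:K} and \ref{sec:PC}}
\subsection{Proof of Proposition \ref{p:design}}
Write $\langle v,x\rangle=\sqrt2\,\mathrm{Re}(e^{\mathrm i\vartheta}Z_v)$ with $Z_v=\sum_u\bar v_u\omega^{u^\top Qu+\ell^\top u}$. Averaged over $\vartheta$, its first, second and fourth moments are $0$, $|Z_v|^2$ and $\frac32|Z_v|^4$. Averaging over $\ell$ gives $\E[|Z_v|^2\mid Q]=\|v\|_2^2$.

A quadruple contributes to $\E|Z_v|^4$ only if
\[
u_1+u_2=u_3+u_4\qquad\text{and}\qquad u_1u_1^\top+u_2u_2^\top=u_3u_3^\top+u_4u_4^\top.
\]
These imply $(u_1-u_2)(u_1-u_2)^\top=(u_3-u_4)(u_3-u_4)^\top$. So $u_1-u_2=\pm(u_3-u_4)$, and $\{u_1,u_2\}=\{u_3,u_4\}$. Hence $\E|Z_v|^4\le2\|v\|_2^4$.

For $M\in\mathcal S$, expanding the square and substituting $u'=u+w$ gives
\[
\Big|\sum_u\omega^{u^\top Mu+\ell^\top u}\Big|^2=p^m\sum_{w\in\ker M}\omega^{\ell^\top w}=p^{m+\kappa(M)}\,\I_{\ell\perp\ker M}.
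\]
The indicator equals $1$ with probability $p^{-\kappa(M)}$. Taking $M=Q-A$ proves the bounds on $z_A$. Taking $M=B-A$ and $\ell=0$ proves the last bound. \qed

\subsection{Proof of Proposition \ref{p:weight}}
\noindent\underline{Case $k=2$}

Let $\pi_j=\PP(\kappa(Q)=j)$ and $g=\I_{\kappa=0}-(\pi_0/\pi_1)\I_{\kappa=1}$. The function $1-g$ is nonnegative, has mean $1$, and vanishes when $\kappa=0$. This gives the first bound in \eqref{weight}. The second follows from $\pi_1\asymp1/p$ and $1/(\eps G)=p^{3/2}$.

We have $\hat g(0)=0$. Let $W=auu^\top$ have rank one. By invariance, the mean of $\omega^{\tr(WQ)}$ over $\{\kappa=j\}$ does not depend on $u\ne0$. It therefore equals $(\bar\Gamma_j-1)/(p^m-1)$, where $\bar\Gamma_j$ is the mean of $\Gamma(aQ)$ over this set. By (F1),
\[
\bar\Gamma_0=p^{m/2}\,\frac{(p^{m/2}+1)-(p^{m/2}-1)}{2p^{m/2}}=1.
\]
On $\{\kappa=1\}$ the rank is odd, so multiplication by a nonresidue changes the sign of $\Gamma$. Thus $\bar\Gamma_1=0$, and $\hat g(W)=\pi_0/(p^m-1)$. There are $p^m-1$ matrices of rank one, which gives the third bound.

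\medskip\noindent\underline{Case $k\ge3$}

Define $a_0=1,a_1,\dots,a_k$ by $\sum_ia_iz^i=\prod_{j=0}^{k-1}(1-z/p^j)$. Then $|a_i|\le2^kp^{-i(i-1)/2}$, and $\sum_ia_iF(p^i)=0$ for every polynomial $F$ of degree less than $k$. Put
\[
g=\sum_{\sigma=\pm}\ \sum_{i=0}^ka_i\,\frac{\PP(\mathcal O_{\sigma,0})}{\PP(\mathcal O_{\sigma,i})}\,\I_{\mathcal O_{\sigma,i}}.
\]
Since $g=1$ when $\kappa=0$, the first quantity in \eqref{weight} is at most
\[
p^{-1/2}\PP(\kappa\ge1)+\sum_{i\ge1}|a_i|p^{-i}\le C_k/p.
\]
By (F1), the second is at most
\[
C_k\max_{i\le k}p^{\,i+i(2i+1)-i(i-1)/2}=C_kp^{(3k^2+5k)/2}=\frac{C_k}{\eps G}.
\]

We now show that $\hat g(W)=0$ when $W$ has rank $j<k$. It suffices to prove that, for fixed $\sigma$, the mean of $\omega^{\tr(WQ)}$ over $\mathcal O_{\sigma,i}$ is a polynomial in $p^i$ of degree at most $j$.

By invariance, take $W=W_0\oplus0$ with $W_0$ of size $j$. Fix $Q_i\in\mathcal O_{\sigma,i}$. The mean in question is the average of $\omega^{\tr(W_0Y^\top Q_iY)}$ over all injective $m\times j$ matrices $Y$. By M\"obius inversion on the subspaces $E\subseteq\F_p^j$, it is a linear combination, with coefficients independent of $i$, of the sums over $\{Y:YE=0\}$.

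Write such a $Y$ as $Y'\Pi$, where $\Pi$ is a fixed surjection with kernel $E$ and $Y'$ is arbitrary. Choose $\Pi$ so that $\Pi W_0\Pi^\top$ is diagonal, with entries $\alpha_l$. The sum then factors as $\prod_l\Gamma(\alpha_lQ_i)$. There are at most $j$ factors. Each equals $p^m$ if $\alpha_l=0$, and $\sigma p^{m/2}p^i$ otherwise. This proves the claim. \qed

\subsection{Proof of Proposition \ref{p:corr}}
\noindent\underline{The set $\mathcal A$}

Identify $\F_p^m$ with $\F_{p^m}$. Let $\mathcal A$ consist of the matrices of the quadratic forms $u\mapsto\mathrm{Tr}\sum_{l=0}^t\alpha_lu^{p^l+1}$, with $\alpha_l\in\F_{p^m}$. The polar form is $\mathrm{Tr}\sum_l\alpha_l(u^{p^l}w+uw^{p^l})$. Since the trace is invariant under the Frobenius map, every $u$ in the kernel satisfies
\[
\sum_{l=0}^t\left(\alpha_l^{p^t}u^{p^{t+l}}+\alpha_l^{p^{t-l}}u^{p^{t-l}}\right)=0.
\]
If $\alpha\ne0$, this is a nonzero polynomial of degree at most $p^{2t}$, so the corank is at most $2t<m$. The family is additive in $\alpha$. Hence it has $p^{m(t+1)}$ elements, and its nonzero differences have corank at most $2t$.

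\medskip\noindent\underline{The correlation}

Let $M=A-B$. By conditional isotropy and Fourier expansion,
\[
\E[z_Az_B\,g(Q-A)g(Q-B)]=\langle v_A,v_B\rangle\sum_W|\hat g(W)|^2\omega^{\tr(WM)}.
\]
The first factor has modulus at most $p^{t-m/2}$. By \eqref{weight}, the terms of rank less than $k$ contribute at most $2p^{-km/2}$ to the sum.

The function $\hat g$ is constant on each congruence class $\mathcal O$. So we may replace $\omega^{\tr(WM)}$ by its mean $\psi_{\mathcal O}(M)$ over $W\in\mathcal O$. The function $\psi_{\mathcal O}$ is invariant, and Parseval's identity gives $\E|\psi_{\mathcal O}(Q)|^2=1/|\mathcal O|$. For a class of rank at least $k$, (F1) now yields
\[
|\psi_{\mathcal O}(M)|^2\le\frac1{|\mathcal O|\,\PP(Q\text{ is congruent to }M)}\le Cp^{-km+k(k-1)/2+t(2t+1)}.
\]
Since $\sum_W|\hat g(W)|^2=\E g^2$, the result follows. \qed

\subsection{Proof of Proposition \ref{p:red}}
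A fair bit is mapped exactly to $N(0,1)$. Without a clique, $X$ is therefore a standard normal matrix, and the output covariates are standard normal and independent of $y$.

Now let the clique occupy the rows $S_1$ and the columns $S_2$. Condition \eqref{hard} and the bound $\eps T\ge\sqrt{s/n}$ give $T\le n^{-\eta}\sqrt s$, so $s\to\infty$. By Chebyshev's inequality, $|S_1|/\nu$ and $2|S_2|/s$ lie in $[1/2,3/2]$ with probability tending to one. Condition on such a clique.

\medskip\noindent\underline{Step 1: The law of the output}

Up to vanishing total variation, $X$ is a standard normal matrix plus $\tau\mathbf 1_{S_1}\mathbf 1_{S_2}^\top$. With probability tending to one, $\max_i|y_i|\le\log n$. Given such $y$, the entries of $D$ are independent and centered, with variance at most $\eps T^2\log n/\nu$. Also $\E\max D_{ij}^2\lesssim T^2\log^2n$. By (F3) and \eqref{hard},
\[
\E\|D\|_{\rm op}^2\lesssim(N\eps T^2/\nu+T^2)\log^4n\lesssim n^{-\eta/2}s\log^4n.
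\]
So $B$ is reset with vanishing probability.

Given $y_i$, the count $\sum_{j\in S_1}P_{ij}$ is Poisson with mean at most $\eps|y_i|/200$. It is nonzero with probability at most $\eps/200$. It exceeds $J$ with probability at most $C_J\eps^J\le C_Jn^{-2}$. Let $P_i$ be its minimum with $J$. Up to vanishing total variation, the output consists of i.i.d.\ pairs $(x_i,y_i)$ with
\[
x_i=\zeta_i+\{b'y_i-T'\sgn(y_i)P_i\}\,v,\qquad v=\mathbf 1_{S_2}/\sqrt{|S_2|}.
\]
Here $\zeta_i\sim N(0,I)$ is independent of $(y_i,P_i)$, and
\[
T'=T_0\sqrt{2|S_2|/s}\le2T_0,\qquad b'=b\,(|S_1|/\nu)\sqrt{2|S_2|/s}\in[b/3,2b].
\]
Note that $b'\le1$ for large $n$.

\medskip\noindent\underline{Step 2: The covariates satisfy Assumption \ref{a:cov}}

The coefficient of $v$ is symmetric, and its variance is $\lesssim\eps T^2\to0$. Hence $x_i$ is centered and $I\preceq\Sigma\preceq2I$. Let $\|\cdot\|$ denote the $\psi_2$-norm in case (G) and the $L^q$-norm in case (M). By the definition of $T$, the indicator of an event of probability at most $\eps/200$ has norm at most $L/T$. Thus, for unit $u$,
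\[
\|u^\top x_i\|\le2\|N(0,1)\|+2T_0J\cdot L/T\le L.
\]
Finally, $T'P_i\|v\|_\infty\le T/\sqrt s\le1$. So the coordinates have numerical $\psi_2$-norm, and \eqref{bern} holds.

\medskip\noindent\underline{Step 3: Only responses are corrupted}

Let $x_i^0=\zeta_i+b'y_iv$. The pair $(x_i^0,y_i)$ is Gaussian. So $y_i=\beta^{*\top}x_i^0+\xi_i^0$ with $\beta^*=b'v/(1+b'^2)$, where $\xi_i^0$ is Gaussian, independent of $x_i^0$, and of variance at most $1$. The vector $\beta^*$ is $s$-sparse and has norm at least $b/6$.

Let $\xi_i$ be an independent copy of $\xi_i^0$. Since $\PP(x_i\ne x_i^0)\le\eps/200$, the laws of $(x_i,y_i)$ and $(x_i,\beta^{*\top}x_i+\xi_i)$ are each within $\eps/200$ of the law of $(x_i^0,y_i)$. They have the same $x$-marginal. Applying (F5) with $\delta\le\eps/100$ completes the proof. \qed

\section{Auxiliary Lemma}
Let $\|w\|_{(s)}$ be the Euclidean norm of the $s$ entries of $w$ that are largest in absolute value.

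\begin{lemma}\label{l:tail}
Suppose that Assumption \ref{a:cov} and \eqref{size} hold. Let $x$ be a differenced covariate, let $z=v^\top x$ for a unit vector $v$, and let $w$ be as in (F2). Then
\[
\E z^2\I_{|z|\le\bar K}\ge\tfrac12,\qquad\E(|z|-\sqrt2T)_+\lesssim\eps T,\qquad\E\|w\|_{(s)}\lesssim R.
\]
\end{lemma}
\begin{proof}
Differencing preserves $\Sigma$ and replaces $L$ by at most $\sqrt2L$. In case (G), the Cauchy--Schwarz inequality gives $\E z^2\I_{|z|>t}\le CL^2e^{-t^2/(4L^2)}$. In case (M), the same expectation is at most $(\sqrt2L)^qt^{2-q}$. Both bounds are at most $1/2$ at $t=\bar K$, which proves the first claim. For the second, integrate the bound $\PP(|z|>\sqrt2t)\le2e^{-t^2/L^2}$, or $(L/t)^q$, over $t\ge T$.

In case (G), splitting an original coordinate at the level $2K$ gives
\[
\E|x^{(j)}|^r\le2(2K)^{r-2}+(2\,r!\,L^{2r}\cdot2L^{-4})^{1/2}\le4\,r!\,(2K)^{r-2}.
\]
So \eqref{bern} holds in both cases. Bernstein's inequality, applied to each half of the sample, gives $\|w_j\|_{L^r}\lesssim\sqrt{r/n}+Kr/n$ for $r\ge2$. Take $r=2\log(ed/s)$. Then \eqref{size} and H\"older's inequality yield
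\[
\E\|w\|_{(s)}\le\sqrt s\,(d/s)^{1/r}\max_j\|w_j\|_{L^r}\lesssim R.\qedhere
\]
\end{proof}
\end{document}
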